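\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Graph-independent Normal Approximation\\ for Independent Cascades and Giant Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of vertices reached by an independent cascade (a Reed--Frost epidemic) on an arbitrary undirected graph with $n$ vertices, each of which is a seed with probability $q$.
Central limit theorems for this quantity have been proved for particular families of networks.
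We prove a theorem of Lee--Yang type that holds on every graph and for all transmission probabilities: the moment generating function has no complex zero within distance $q/50$ of the origin.
It yields Berry--Esseen and Bernstein inequalities with the true variance and with no dependence on degrees or geometry.
The Berry--Esseen bound is optimal up to a constant.
The same theorem shows that the giant component of any sparse random graph with independent edges is asymptotically normal if the second component has $o(\sqrt n/\log n)$ vertices.
We also determine in which form a conjecture of Lampert, Ralaivola and Zimin on cascades is true.

\medskip\noindent\textbf{Keywords:} normal approximation, dependent data, independent cascade, percolation, Lee--Yang zeros.
\end{abstract}

\section{Introduction}

Let $S=Y_1+\dots+Y_n$ be a sum of random variables with variance $\sigma^2>0$. We are interested in its distance from the normal law,
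\[
\dK(S)=\sup_{t\in\mathbb R}\big|\PP[S-\E S\le t\sigma]-\Phi(t)\big|,
\]
where $\Phi$ is the standard normal distribution function.
If the summands are independent and bounded by $b$, the Berry--Esseen theorem gives
\begin{equation}\label{eq:BE}
\dK(S)\le Cb/\sigma .
\end{equation}
Here and below, $C$ is an absolute constant that may change from line to line.
For summands in $[0,1]$ that have a dependency graph of maximum degree $D$, one has $\dK(S)\le Cn(D+1)^2/\sigma^3$ \cite{FMN}, and Janson \cite{Janson} proved a Hoeffding inequality in this setting.
Such bounds say nothing when all the variables depend on each other.
Lampert, Ralaivola and Zimin \cite{LRZ} therefore proposed to discard the dependencies below a threshold, at the price of an additive error.

One of their examples, which they could treat only on a path, is the \emph{independent cascade}.
Every vertex of an undirected graph is a seed with probability $q$, and the seeds are active.
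A vertex that has just become active makes one attempt to activate each inactive neighbor, and an attempt along the edge $e$ succeeds with probability $p_e$.
The variable $Y_v$ indicates that $v$ is active at the end.
For general graphs, \cite{LRZ} conjectures a decay of dependence that would imply concentration of $S$ when the transmission probabilities are small.

Decay with distance cannot describe the model on every network.
The graph may have hubs or a small diameter, and the cascade may be critical or supercritical, so that one seed activates a positive fraction of the vertices.
We show that none of this matters for the shape of the distribution.
For \emph{every} graph and \emph{all} transmission probabilities,
\begin{equation}\label{eq:intro}
\dK(S)\le \frac{C}{q\sigma}\,\log\Big(e+\frac{n}{q\sigma^2}\Big).
\end{equation}
This is \eqref{eq:BE} with $b$ equal to $1/q$ times a logarithm.
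Bernstein's inequality and the usual bounds on cumulants hold with the same $b$.
For $q\le1/2$, the bound \eqref{eq:intro} is attained up to a constant, including the logarithm.

Our main contribution is Theorem~\ref{thm:core} (Zero-free Theorem), which states that a large class of complex partition functions of bond percolation never vanish, on any graph.
From it we derive \eqref{eq:intro}, in the more general form of Theorem~\ref{thm:cascade}.
We also derive Theorem~\ref{thm:giant}, which involves no seeds.
It shows that the largest component of a random graph with independent edges is approximately normal once its fluctuations are much larger than $\log n$ times the size of the second component.

Section~\ref{sec:related} discusses earlier results and the origin of our tools.
Section~\ref{sec:core} contains the Zero-free Theorem and its proof.
Section~\ref{sec:normal} gives the bounds for cascades and a matching lower bound, and Section~\ref{sec:other} treats other cluster statistics and the largest component.
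Section~\ref{sec:applications} deduces two explicit central limit theorems and returns to the conjecture of \cite{LRZ}.

\section{Related work}\label{sec:related}

Normal limits for the final size of an epidemic go back to von Bahr and Martin-L\"of \cite{vBML} for the complete graph, and Ball \cite{Ball} proved them for the configuration model.
For the giant component they are known for the Erd\H{o}s--R\'enyi graph \cite{Stepanov,PW,BR,AEKP}, for boxes in a lattice \cite{Penrose}, for the configuration model \cite{BaRo}, and for block models and inhomogeneous random graphs given by a kernel \cite{Clancy,MaSun}.
These works use the structure of the model, and in return they identify the mean and the variance.
Our results do not identify these two numbers, but they require no structure.

For cascades on arbitrary graphs there are bounds on the mean \cite{LSV,AKL}, bounds on the variance and the moment generating function that depend on the number of steps \cite{SCK,SHEN}, and approximations by local samples \cite{ABHS}.
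Aldous \cite{Aldous} showed that the time at which a giant component emerges in a general weighted graph is concentrated.
We know of no earlier normal approximation for the size of a cascade, or of the largest component, that holds on arbitrary graphs.

The model for our central result is the theorem of Lee and Yang \cite{LY}, which locates the zeros of the ferromagnetic Ising model on every graph.
The use of zero-free regions for central limit theorems was developed by Lebowitz, Pittel, Ruelle and Speer \cite{LPRS} and made sharp by Michelen and Sahasrabudhe \cite{MS}; see also \cite{EF,DGTT}.
Our Lemma~\ref{lem:analytic} is a version of their results, and we claim no novelty for it.

The proof of the Zero-free Theorem follows a scheme of Dobrushin \cite{Dobrushin} (see also \cite{SS}), in which ratios of complex partition functions are bounded inductively by ratios of real ones.
That scheme is normally used in a perturbative regime.
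The new ingredients here are the choice of the real model and Lemma~\ref{lem:reference}, which together remove every smallness condition on the edges.
The lemma relies on a conditional correlation inequality of van den Berg, H\"aggstr\"om and Kahn \cite{BHK}.
Random seeds are known in percolation as the ghost field \cite{AB}.

\section{Zero-free Theorem}\label{sec:core}

Let $G=(V,E)$ be a finite graph with $n$ vertices. Each edge $e$ is \emph{open} with probability $p_e\in[0,1]$, independently of the others.
A \emph{cluster} is the vertex set of a component of the open subgraph, and $K_v$ is the cluster of $v$.
Fix numbers $q_v\in(0,1)$ and put $h_v=-\log(1-q_v)\ge q_v$. For $A\subseteq V$ let
\[
h(A)=\sum_{v\in A}h_v,\qquad w(A)=e^{-h(A)},\qquad a(A)=1-w(A),\qquad \psi(A)=h(A)e^{h(A)/4}.
\]
If each $v$ is independently a seed with probability $q_v$, then $a(A)$ is the probability that $A$ contains a seed.
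Since $xe^{-x/2}\le1-e^{-x}$ for $x\ge0$,
\begin{equation}\label{eq:psi}
w(A)\,\psi(A)\,e^{h(A)/4}\le a(A).
\end{equation}
For a subgraph $H$ of $G$, we write $\PP_H$ and $\E_H$ for percolation on $H$, and $H-A$ for $H$ with the vertices of $A$ deleted. We set
\[
\theta_H(v)=\E_H[a(K_v)],\qquad \theta_v=\theta_G(v),\qquad m=\sum_{v\in V}h_v\theta_v .
\]
Throughout, $\delta=1/50$ and $\eta=1/5$.

\begin{definition}[Admissible weight]
A complex function $f$ on the non-empty subsets of $V$ is \emph{admissible} if $f=1+w\xi$, where for all disjoint non-empty $A$ and $B$
\[
|\xi(A\cup B)-\xi(A)-\xi(B)|\le\delta\,\psi(A)\psi(B),
\]
and $|\xi(A)|\le\delta\,\psi(A)$ for all non-empty $A$.
Its \emph{partition function} on $H$ is $Z_H=\E_H\prod_K f(K)$, where the product runs over all clusters. If $H$ has no vertices, $Z_H=1$.
\end{definition}

Admissibility does not involve the edges of $G$ or their probabilities.

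\begin{theorem}[Zero-free Theorem]\label{thm:core}
For every graph $G$, all edge probabilities and every admissible $f$:
\begin{enumerate}
\item $Z_G\neq0$,
\item $\Big|\log|Z_G|-\sum_{v\in V}\log|f(\{v\})|\Big|\le m/4$.
\end{enumerate}
\end{theorem}

We repeatedly use two standard facts.
Given $K_v=A$, the edges of $H-A$ form a percolation on $H-A$, and the same holds for the union of the clusters that meet a fixed set.
Moreover, increasing functions of independent variables are positively correlated (Harris' inequality \cite{Harris}).

We will compare $Z_H$ with the positive partition function
\[
W_H=\E_H\prod_K g(K),\qquad g=1+\eta a,
\]
which gives a factor $1+\eta$ to every cluster that contains a seed. For disjoint $A$ and $B$,
\begin{equation}\label{eq:g}
g(A)g(B)-g(A\cup B)=\eta(1+\eta)\,a(A)a(B)\ge0 .
\end{equation}
Hence $\prod_Kg(K)$ decreases when edges are opened.
Closing all edges at a vertex $x$ gives $W_H\le g(\{x\})W_{H-x}\le e^{h_x}W_{H-x}$, and therefore
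\begin{equation}\label{eq:mono}
D\mapsto W_{H-D}/w(D)\quad\text{is increasing in the vertex set }D.
\end{equation}
The following lemma says that this reweighting changes the probability of being connected to a seed by at most a constant factor, however large the graph is.

\begin{lemma}\label{lem:reference}
For a subgraph $H$ and a vertex $v$ of $H$, let $T_H(v)=\E_H[a(K_v)W_{H-K_v}]$. Then
\[
\frac{\theta_H(v)\,W_H}{2(1+\eta)}\le T_H(v)\le\theta_H(v)\,W_H .
\]
\end{lemma}

\begin{proof}
Since $g\ge1$, we have $T_H(v)\le\E_H[a(K_v)\prod_Kg(K)]$. The first factor is increasing and the second is decreasing, so the upper bound follows from Harris' inequality. We also note that
\begin{equation}\label{eq:Wrec}
W_H=\E_H[g(K_v)W_{H-K_v}]=\E_H[W_{H-K_v}]+\eta\,T_H(v).
\end{equation}

For the lower bound, let $R$ be a non-empty set of vertices of $H$, and let $D$ be the union of the clusters that meet $R$. We claim that
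\begin{equation}\label{eq:sqrt}
\E_H\big[W_{H-D}\sqrt{w(D)}\,\big]\le\E_H[W_{H-D}]\,\sqrt{\E_H[w(D)]}.
\end{equation}
We use induction on the number of edges of $H$, for all $R$ at once.
If no edge leaves $R$, then $D=R$ and equality holds.
Otherwise take an edge from $R$ to a vertex $x\notin R$. Let $p$ be its probability, and let $J$ be $H$ without this edge.
In percolation on $J$, let $D_0$ and $D_1$ be the unions of the clusters that meet $R$ and $R\cup\{x\}$, respectively.
Then $D=D_0$ if the edge is closed and $D=D_1$ if it is open, and $H-D=J-D$ in both cases. Put
\[
U_i=\E_J[W_{J-D_i}],\qquad N_i=\E_J[w(D_i)],\qquad U_1=(1-y)U_0,\qquad N_1=r^2N_0,
\]
where the last two equations define $y$ and $r\in(0,1]$.

If $x\notin D_0$, then $D_1$ is the union of $D_0$ and the cluster of $x$ in $J-D_0$.
We set $\theta_{J-D}(x)=T_{J-D}(x)=0$ when $x\in D$. Conditioning on $D_0$ and using \eqref{eq:Wrec}, we get
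\[
N_0-N_1=\E_J[w(D_0)\,\theta_{J-D_0}(x)],\qquad U_0-U_1=\eta\,\E_J[T_{J-D_0}(x)]\ge0 .
\]
The function $D\mapsto\theta_{J-D}(x)$ is decreasing, and $W_{J-D}/w(D)$ is increasing by \eqref{eq:mono}.
By the inequality of van den Berg, H\"aggstr\"om and Kahn, in the form \eqref{eq:BHK} given in the appendix, these two functions are negatively correlated under the law of $D_0$ weighted by $w(D_0)$.
Together with the upper bound of the lemma, this gives
\[
U_0-U_1\le\eta\,\E_J\big[W_{J-D_0}\,\theta_{J-D_0}(x)\big]\le\eta\,U_0\,\frac{N_0-N_1}{N_0}.
\]
Thus $0\le y\le\eta(1-r^2)$. In particular $y\le\frac25(1-r)$ and $1-py\ge\frac45$.

We apply the induction hypothesis in $J$ to $R$ and to $R\cup\{x\}$. After division by $U_0\sqrt{N_0}$, it remains to show that
\begin{equation}\label{eq:twopoint}
1-p+p(1-y)r\le(1-py)\sqrt{1-p+pr^2}.
\end{equation}
Let $s=1-p+pr$. The left side of \eqref{eq:twopoint} equals $(1-py)s+p(1-p)\,y(1-r)$.
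Since $1\ge1-p+pr^2=s^2+p(1-p)(1-r)^2$, the square root is at least $s+\frac12p(1-p)(1-r)^2$.
So \eqref{eq:twopoint} follows from $y\le\frac25(1-r)\le\frac12(1-py)(1-r)$, and \eqref{eq:sqrt} is proved.

Finally, take $R=\{v\}$. As $a\ge1-\sqrt w$,
\[
T_H(v)\ge\E_H[W_{H-K_v}]\Big(1-\sqrt{1-\theta_H(v)}\Big)\ge\frac{W_H}{1+\eta}\cdot\frac{\theta_H(v)}2,
\]
where the last step uses \eqref{eq:Wrec} and $g\le1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We prove by induction on the number of edges that every subgraph $J$ of $G$ satisfies $Z_J\ne0$ and
\begin{equation}\label{eq:edge}
\Big|\frac{Z_J}{Z_{J\setminus e}}-1\Big|\le1-\frac{W_J}{W_{J\setminus e}}\qquad\text{for every edge $e$ of $J$},
\end{equation}
where $J\setminus e$ is $J$ without the edge $e$.
By \eqref{eq:psi}, $|f(\{v\})-1|\le\delta\min(1,h_v)$.
This settles the case without edges. It also shows that the principal logarithm satisfies $|\Log f(\{v\})|\le2\delta h_v$.

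For the induction step, consider a subgraph $H^+$, an edge $e=uv$ of it, and $H=H^+\setminus e$. The hypothesis holds for all subgraphs $J$ of $H$.

\smallskip\noindent\emph{Step 1: deleting vertices.}
Since $|\Log(1+z)|\le-\log(1-|z|)$ for $|z|<1$, inequality \eqref{eq:edge} implies
\begin{equation}\label{eq:logedge}
|\Log(Z_J/Z_{J\setminus e'})|\le\log(W_{J\setminus e'}/W_J)\qquad\text{for every edge $e'$ of $J$}.
\end{equation}
Let $A$ be a set of vertices of $J$, and delete the edges that meet $A$ one at a time.
The resulting graph has partition functions $Z_{J-A}\prod_{x\in A}f(\{x\})$ and $W_{J-A}\prod_{x\in A}g(\{x\})$.
Summing \eqref{eq:logedge}, we find that $Z_{J-A}/Z_J=e^\zeta$ with
$|\zeta|\le\log(W_{J-A}/W_J)+(\eta+2\delta)h(A)$.
As $\eta+2\delta\le\frac14$ and $|e^\zeta-1|\le e^{|\zeta|}-1$, we obtain
\begin{equation}\label{eq:ratio}
\Big|\frac{Z_{J-A}}{Z_J}-1\Big|\le e^{h(A)/4}\,\frac{W_{J-A}}{W_J}-1,
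\qquad
\frac{|Z_{J-A}|}{W_{J-A}}\le e^{h(A)/4}\,\frac{|Z_J|}{W_J}.
\end{equation}

\noindent\emph{Step 2: summing over large clusters.}
The factor $e^{h(A)/4}$ is harmless only in terms that also contain $w(A)$. The other terms will be collected in
\[
\widetilde T_J(x)=\E_J\big[(f-w)(K_x)\,Z_{J-K_x}\big]=Z_J-\E_J\big[w(K_x)Z_{J-K_x}\big].
\]
The second expression gives $\widetilde T_J(x)/Z_J=\theta_J(x)-\E_J[w(K_x)(Z_{J-K_x}/Z_J-1)]$.
By \eqref{eq:ratio} and \eqref{eq:Wrec}, the modulus of the last expectation is at most
\[
\E_J[W_{J-K_x}]/W_J-\E_J[w(K_x)]\le\theta_J(x).
\]
With Lemma~\ref{lem:reference} we conclude that
\begin{equation}\label{eq:Ttilde}
|\widetilde T_J(x)|\le2\,\theta_J(x)\,|Z_J|\le4(1+\eta)\,\frac{|Z_J|}{W_J}\,T_J(x).
\end{equation}

\noindent\emph{Step 3: adding the edge.}
For disjoint sets $A\ni u$ and $B\ni v$ let
\[
\pi(A,B)=\PP_H[K_u=A,\ K_v=B]=\PP_H[K_u=A]\;\PP_{H-A}[K_v=B].
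\]
All sums in this step run over such sets. Opening $e$ has an effect only when it merges two clusters, so
\begin{equation}\label{eq:diff}
Z_{H^+}-Z_H=p_e\sum_{A,B}\pi(A,B)\big(f(A\cup B)-f(A)f(B)\big)Z_{H-A-B}.
\end{equation}
In the same way, \eqref{eq:g} gives $W_H-W_{H^+}=p_e\,\eta(1+\eta)\,Q$, where
\[
Q=\sum_{A,B}\pi(A,B)\,a(A)a(B)\,W_{H-A-B}=\sum_A\PP_H[K_u=A]\,a(A)\,T_{H-A}(v).
\]
Put $\rho(A,B)=\xi(A\cup B)-\xi(A)-\xi(B)+\xi(A)\xi(B)$, so that $|\rho(A,B)|\le(\delta+\delta^2)\psi(A)\psi(B)$.
Expanding both sides and using $w(A\cup B)=w(A)w(B)$, one checks the identity
\begin{align*}
f(A\cup B)-f(A)f(B)={}&w(A)w(B)\,\rho(A,B)\\
&-w(A)\xi(A)\,(f-w)(B)-w(B)\xi(B)\,(f-w)(A).
\end{align*}
It splits the sum in \eqref{eq:diff} into three parts.
By \eqref{eq:ratio}, applied to $A\cup B$, and by \eqref{eq:psi}, the first part has modulus at most $(\delta+\delta^2)\,Q\,|Z_H|/W_H$.
In the second part we sum over $B$ before taking absolute values. Then \eqref{eq:Ttilde}, \eqref{eq:ratio} and \eqref{eq:psi} give
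\begin{align*}
&\Big|\sum_A\PP_H[K_u=A]\,w(A)\xi(A)\,\widetilde T_{H-A}(v)\Big|\\
&\qquad\le4(1+\eta)\delta\sum_A\PP_H[K_u=A]\,w(A)\psi(A)\,\frac{|Z_{H-A}|}{W_{H-A}}\,T_{H-A}(v)
\le4(1+\eta)\delta\,Q\,\frac{|Z_H|}{W_H}.
\end{align*}
The third part has the same bound, by exchanging $u$ and $v$.
Now $\delta+\delta^2+8(1+\eta)\delta=0.2124$, which is less than $\eta(1+\eta)=0.24$. Therefore
\[
|Z_{H^+}-Z_H|\le(W_H-W_{H^+})\,|Z_H|/W_H .
\]
This is \eqref{eq:edge} for $H^+$. Since $W_{H^+}>0$, it also implies $Z_{H^+}\ne0$. The induction is complete, and Property~1 follows.

For Property~2, we delete all edges of $G$ and sum \eqref{eq:logedge}. By Jensen's inequality, the quantity to be bounded is at most
\[
\sum_v\log g(\{v\})-\log W_G\le\E\sum_K\big(\eta h(K)-\log(1+\eta a(K))\big).
\]
We have $\log(1+x)\ge x-x^2/2$ for $x\ge0$, as well as $h-a\le ha$ and $a\le h$.
So each summand is at most $(\eta+\eta^2/2)\,h(K)a(K)\le h(K)a(K)/4$. Finally, $\E\sum_Kh(K)a(K)=m$.
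\end{proof}

\section{Normal approximation results}\label{sec:normal}

\subsection{From zeros to cumulants}

We write $\kappa_j(X)$ for the $j$-th cumulant of $X$.
The next lemma is a form of the results in \cite{MS,EF,DGTT}.
We need the ratio $M/\sigma^2$ inside the logarithm, so we include a proof in the appendix.

\begin{lemma}\label{lem:analytic}
Let $X$ be a bounded random variable with mean zero and variance $\sigma^2>0$.
Suppose that $0<|\E e^{zX}|\le e^M$ for all complex $|z|\le1$, and let $\Gamma=\log(e+M/\sigma^2)$.
Then, for $j\ge2$ and $t>0$,
\begin{gather*}
|\kappa_j(X)|\le j!\,\min\big\{2M,\ 4(24\Gamma)^{j-2}\sigma^2\big\},\\
\dK(X)\le\frac{C\Gamma}{\sigma},\qquad
\PP[|X|\ge t]\le2\exp\Big(-\frac{t^2}{4\sigma^2+1000\,\Gamma t}\Big).
\end{gather*}
\end{lemma}

\subsection{The cascade}

In the cascade each edge is tried at most once, so its outcome can be drawn in advance \cite{KKT}.
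We may therefore let each vertex $v$ be a seed with probability $q_v$, independently of everything else, and define $Y_v=1$ if $K_v$ contains a seed and $Y_v=0$ otherwise.
Then $\E Y_v=\theta_v\ge q_v$.

\begin{theorem}\label{thm:cascade}
Consider the independent cascade on any graph, with any transmission probabilities. Then
\begin{equation}\label{eq:polydisc}
\E\exp\Big(\sum_v\lambda_vY_v\Big)\ne0\qquad\text{for all complex $\lambda_v$ with }|\lambda_v|\le h_v/50 .
\end{equation}
Let $S=\sum_vc_vY_v$, with real $c_v$, have variance $\sigma^2>0$, and put
\[
b=\max_v\frac{|c_v|}{h_v},\qquad\Gamma=\log\Big(e+\frac{b^2m}{\sigma^2}\Big).
\]
Then, for $t>0$ and $j\ge3$,
\begin{align}
\dK(S)&\le Cb\Gamma/\sigma,\label{eq:mainBE}\\
\PP[|S-\E S|\ge t]&\le2\exp\Big(-\frac{t^2}{4\sigma^2+Cb\Gamma t}\Big),\\
|\kappa_j(S)|&\le j!\,(Cb\Gamma)^{j-2}\sigma^2 .
\end{align}
\end{theorem}

If $c_v=1$ and $q_v=q$ for all $v$, we write $h$ for the common value of the $h_v$.
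Then $b=1/h\le1/q$ and $b^2m=\E S/h\le n/q$, so \eqref{eq:mainBE} contains \eqref{eq:intro}.

\begin{proof}
Let $\lambda(A)=\sum_{v\in A}\lambda_v$ and $\xi(A)=e^{-\lambda(A)}-1$.
Then $|\xi(A)|\le\delta h(A)e^{\delta h(A)}\le\delta\psi(A)$ and $\xi(A\cup B)-\xi(A)-\xi(B)=\xi(A)\xi(B)$. Hence $f=1+w\xi$ is admissible.
Given the open edges, the clusters are activated independently, so
\[
\E\exp\Big(\sum_v\lambda_vY_v\Big)=\E\prod_K\big(w(K)+a(K)e^{\lambda(K)}\big)=e^{\lambda(V)}Z_G .
\]
Thus \eqref{eq:polydisc} follows from Property~1 of Theorem~\ref{thm:core}.

Next, $e^{\lambda_v}f(\{v\})=1+q_v(e^{\lambda_v}-1)$ has modulus at most $1+q_v(e^{\delta h_v}-1)\le e^{2\delta h_vq_v}$.
To see the last inequality, bound the left side by $e^{\delta h_v}$ if $q_v\ge\frac12$, and use $e^{\delta h_v}-1\le2\delta h_v$ otherwise.
Property~2 and $q_v\le\theta_v$ now give
\begin{equation}\label{eq:growth}
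\log\Big|\E\exp\Big(\sum_v\lambda_v(Y_v-\theta_v)\Big)\Big|\le\frac m4+2\delta m+\delta m\le m .
\end{equation}
So Lemma~\ref{lem:analytic} applies to $X=\delta(S-\E S)/b$ with $M=m$.
Its logarithmic factor is $\log(e+2500\,b^2m/\sigma^2)\le9\Gamma$, and the three bounds follow by rescaling.
\end{proof}

It is essential that the graph is undirected.
Suppose that the center of a star activates all the leaves, while the leaves cannot activate the center.
Then the cascade has size $n$ with probability at least $q$, and size about $qn$ otherwise.

\subsection{Lower bound}

Both the radius in \eqref{eq:polydisc} and the rate in \eqref{eq:mainBE} are optimal up to constants, for every $q$.

\begin{theorem}\label{thm:lower}
Let $q\in(0,1)$ and $h=-\log(1-q)$, and let $N\ge1$ and $\ell\ge1/h$ be integers.
Let $G$ consist of $N$ disjoint paths with $\ell$ vertices each, with $p_e=1$, $q_v=q$ and $c_v=1$. Then
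\[
\dK(S)\ge\frac1{30}\min\Big\{1,\frac{b\Gamma}\sigma\Big\}.
\]
Moreover, as $\ell\to\infty$ we have $\Gamma\to\infty$, and $\E e^{zS}$ has a zero whose modulus tends to $h$.
\end{theorem}

We prove this in the appendix.

\section{Other consequences of the Zero-free Theorem}\label{sec:other}

In this section the model has no seeds.
We consider an arbitrary random graph with independent edges, and the numbers $h_v$ only serve to fix a scale.

\subsection{Smooth cluster statistics}

\begin{theorem}\label{thm:smooth}
Let $\varphi:[0,\infty)\to\mathbb R$ be twice continuously differentiable, with $\varphi(0)=0$, $|\varphi''|\le1$ and $\varphi=0$ on $[2,\infty)$.
For $k\ge1$, let $X=\sum_K\varphi(|K|/k)$ have variance $\sigma^2>0$. Then
\[
\dK(X)\le\frac C\sigma\,\log\Big(e+\frac n{k\sigma^2}\Big).
\]
\end{theorem}

\begin{proof}
Take $h_v=1/k$, so that $m\le n/k$.
For complex $|z|\le1$, let $\Xi(x)=e^x(e^{z\varphi(x)}-1)$ and $\xi(A)=\Xi(h(A))$.
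Then $f(A)=e^{z\varphi(|A|/k)}$ and $Z_G=\E e^{zX}$.
We have $|\varphi|,|\varphi'|\le2$, and $\Xi$ vanishes on $[2,\infty)$. So $|\Xi'|,|\Xi''|\le C_1|z|$ for an absolute constant $C_1\ge1$.
Also $\Xi(0)=0$, and hence
\[
\Xi(x+y)-\Xi(x)-\Xi(y)=\int_0^x\!\!\int_0^y\Xi''(s+t)\,dt\,ds .
\]
It follows that $f$ is admissible for $|z|\le z_0=\delta/C_1$.

Let $x_0=n\varphi(1/k)$. Theorem~\ref{thm:core} gives $0<|\E e^{z(X-x_0)}|\le e^{m/4}$ for $|z|\le z_0$.
Jensen's inequality at $z=\pm z_0$ then shows that $z_0|\E X-x_0|\le m/4$.
Therefore Lemma~\ref{lem:analytic} applies to $z_0(X-\E X)$ with $M=n/k$.
\end{proof}

\subsection{The largest component}

Let $L_1\ge L_2$ be the sizes of the two largest clusters, with $L_2=0$ if there is only one.
Fix once and for all a smooth non-decreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Then
\[
F_k=\sum_{v\in V}\chi(|K_v|/k)
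\]
is a smoothed count of the vertices in large clusters.

\begin{theorem}\label{thm:giant}
Consider any random graph with $n$ vertices and independent edges.
Let $k\ge1$, let $\mu$ and $\sigma^2$ be the mean and variance of $F_k$, and let $\varepsilon=\PP[L_1<2k\text{ or }L_2>k]$. Then
\begin{equation}\label{eq:varlower}
\sigma^2\ge\sum_v\PP[|K_v|\le k]\;\PP[|K_v|\ge2k],
\end{equation}
and, if $\sigma>0$,
\begin{equation}\label{eq:giant}
\sup_t\big|\PP[L_1\le\mu+t\sigma]-\Phi(t)\big|\le\varepsilon+\frac{Ck}\sigma\log\Big(e+\frac{nk}{\sigma^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The summands of $F_k$ are increasing, so by Harris' inequality $\sigma^2$ is at least the sum of their variances.
Any random variable has variance at least the product of the probabilities of the values $0$ and $1$. This proves \eqref{eq:varlower}.

For a suitable absolute constant $C_2$, the function $\varphi(x)=x(1-\chi(x))/C_2$ satisfies the assumptions of Theorem~\ref{thm:smooth}, and $F_k=n-C_2k\sum_K\varphi(|K|/k)$.
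Hence $\dK(F_k)$ is bounded by the second term in \eqref{eq:giant}.
Finally, $F_k=L_1$ whenever $L_1\ge2k$ and $L_2\le k$.
\end{proof}

The variance can be eliminated from the hypotheses.
In words, a well separated largest component is either concentrated in a very short window or asymptotically normal.

\begin{corollary}\label{cor:dichotomy}
Consider a sequence of random graphs with $n\to\infty$ vertices and independent edges, and numbers $k_n\ge1$ such that $\PP[L_1\ge2k_n,\ L_2\le k_n]\to1$.
Suppose that, for some $\omega_n\to\infty$,
\[
\limsup_{n\to\infty}\ \sup_{x\in\mathbb R}\PP\big[|L_1-x|\le\omega_nk_n\log n\big]<1 .
\]
Then $(L_1-\mu_n)/\sigma_n$ converges in distribution to $N(0,1)$, with $\mu_n$ and $\sigma_n$ as in Theorem~\ref{thm:giant}.
\end{corollary}

\begin{proof}
The probability that $|F_{k_n}-\mu_n|>\omega_nk_n\log n$ stays bounded away from zero.
By Chebyshev's inequality, $\sigma_n/(k_n\log n)\to\infty$. So the right side of \eqref{eq:giant} tends to zero.
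\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Epidemics with a fixed density of seeds}

For fixed $q$, the size $S=\sum_vY_v$ of the cascade is asymptotically normal unless it leaves very few vertices inactive.

\begin{corollary}\label{cor:fixedq}
Fix $q\in(0,1)$, and consider any sequence of graphs with $n\to\infty$ vertices and any transmission probabilities.
If $\E[n-S]/\log^2n\to\infty$, then $\dK(S)\to0$.
The conclusion can fail when $\E[n-S]$ is of order $\log^2n$.
\end{corollary}

\begin{proof}
By Harris' inequality, $\sigma^2\ge\sum_v\theta_v(1-\theta_v)\ge q\,\E[n-S]$, and the first claim follows from \eqref{eq:intro}.

For the second, take the graph of Theorem~\ref{thm:lower} with $N=\lceil e^{h\ell}\rceil$, add $\ell^2$ isolated vertices, and let $\ell\to\infty$.
Then $\log n\sim h\ell$ and $\E[n-S]\sim(1-q)\ell^2$.
The variable $(\E S-S)/\ell$ converges, together with its variance, to the sum of a centered Poisson variable with parameter $1$ and an independent normal variable.
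This limit has third cumulant $1$, so it is not normal.
\end{proof}

\subsection{Sparse random graphs}

We call a sequence of random graphs with independent edges \emph{sparse} if $\sum_e\log\frac1{1-p_e}\le Dn$ for some constant $D$.
When the $p_e$ are bounded away from $1$, this just means that the expected average degree is bounded.
No symmetry, limiting kernel or bound on individual degrees is assumed.

\begin{corollary}\label{cor:sparse}
Consider a sparse sequence in which $\PP[L_1\ge\beta n]\to1$ for some $\beta>0$, and $L_2\log n/\sqrt n\to0$ in probability.
Then there are $\mu_n$ and $\sigma_n$, with $\liminf\sigma_n^2/n>0$, such that $(L_1-\mu_n)/\sigma_n$ converges in distribution to $N(0,1)$.
\end{corollary}

\begin{proof}
Choose $1\le k_n=o(\sqrt n/\log n)$ with $\PP[L_2>k_n]\to0$.
For large $n$ we have $\sum_v\PP[|K_v|\ge2k_n]\ge\beta n/2$.
The vertex $v$ is isolated with probability $e^{-d_v}$, where $d_v=\sum_{e\ni v}\log\frac1{1-p_e}$.
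Since $\sum_vd_v\le2Dn$, at most $\beta n/4$ vertices have $d_v>8D/\beta$.
So \eqref{eq:varlower} gives $\sigma_n^2\ge e^{-8D/\beta}\beta n/4$, and we conclude by \eqref{eq:giant}.
\end{proof}

The exponent $1/2$ cannot be increased.
Take two Erd\H{o}s--R\'enyi graphs with average degree $2$, on $n$ and $\lceil\sqrt n\rceil$ vertices, and join them by one edge of probability $1/2$.
Then $L_2=O(\sqrt n)$ with probability tending to one.
On the scale $\sqrt n$, the centered limit of $L_1$ is the sum of a normal variable and an independent two-valued variable, which is not normal.
We do not know whether the logarithm in Corollary~\ref{cor:sparse} is needed.

\subsection{The conjecture on $\alpha$-separation}

Let $p_e=p$ and $q_v=q$. The $\alpha$-separation of a set $I$ of $k$ vertices is defined in \cite{LRZ} as
\[
\vec\alpha(I)=\min\frac1k\sum_{i=1}^{k-1}\alpha(Y_{v_i}\mid Y_{v_{i+1}},\dots,Y_{v_k}).
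\]
The minimum is over the orderings $v_1,\dots,v_k$ of $I$, and $\alpha(X\mid X')$ is the supremum of $|\PP[A\cap B]-\PP[A]\PP[B]|$ over events $A\in\sigma(X)$ and $B\in\sigma(X')$.
Let $d(I)$ be the least distance between two vertices of $I$.
Conjecture~1 of \cite{LRZ} asserts that $\vec\alpha(I)\le C'(cp)^{d(I)}$, where $c$ is a numerical constant and $C'$ is polynomial in $|I|$ and depends on the structure of the graph.
It turns out that $c$ has to be proportional to the maximum degree.

\begin{proposition}\label{prop:conj}
On a graph of maximum degree $\Delta$, every set $I$ satisfies $\vec\alpha(I)\le\frac12(2\Delta p)^{d(I)}$.
Conversely, for all integers $r,d\ge2$ there is a graph with $r(d+1)$ vertices and $\Delta=2r$, and a pair $I$ with $d(I)=d$, such that for $p=1/r$
\[
\vec\alpha(I)\ge\frac q{2r}\Big(\frac{1-q}{16}\Big)^{d+1}.
\]
\end{proposition}

The proof is in the appendix.
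Letting $d\to\infty$, we see that the conjectured bound fails for every $c<(1-q)\Delta/32$.
This remains so if $C'$ may depend arbitrarily on $p$, $q$ and $\Delta$, and polynomially on $n$.

The conjecture was meant to yield a Hoeffding inequality with an additive error term.
Such an inequality does hold, for all $p$ and without that term.
By \eqref{eq:growth} and the bound $|\kappa_j|\le2Mj!$ of Lemma~\ref{lem:analytic}, the variable $X=\delta h(S-\E S)$ satisfies $\log\E e^{zX}\le4hnz^2$ for real $|z|\le\frac12$.
Markov's inequality with $z=\pm\delta t/8$ gives, on every graph,
\[
\PP[|S-\E S|\ge tn]\le2\exp(-nqt^2/40000),\qquad0<t\le1 .
\]

\section{Appendix}

Lemma~\ref{lem:reference} depends on the following result.

\begin{theorem}[Theorem 1.3 of \cite{BHK}]
Consider bond percolation with arbitrary edge probabilities on a finite graph, and let $s\ne t$ be two vertices.
Conditionally on the event that there is no open path from $s$ to $t$, an increasing and a decreasing function of the open cluster of $s$ have non-positive covariance.
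\end{theorem}

Given a subgraph $J$ and a set $R$ of its vertices, add a vertex $s$ joined to each vertex of $R$ with probability $1$, and a vertex $t$ joined to each vertex $v$ of $J$ with probability $q_v$.
Let $D$ be the union of the clusters of $J$ that meet $R$.
Given the edges of $J$, the vertices $s$ and $t$ are disconnected with probability $w(D)$, and in that case the cluster of $s$ has vertex set $D\cup\{s\}$.
So, for an increasing function $F$ and a decreasing function $F'$ of vertex sets,
\begin{equation}\label{eq:BHK}
\E_J[w(D)F(D)F'(D)]\;\E_J[w(D)]\le\E_J[w(D)F(D)]\;\E_J[w(D)F'(D)].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
On a neighborhood of the closed unit disc, write $\E e^{zX}=e^{\Lambda(z)}$ with $\Lambda(z)=\sum_{j\ge2}\gamma_jz^j$, where $\gamma_j=\kappa_j(X)/j!$ is real.
The function $u=\re\Lambda$ is harmonic, and $M-u$ is non-negative with average $M$ on the unit circle. Hence
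\[
|\gamma_j|=\frac1\pi\Big|\int_0^{2\pi}\big(M-u(e^{i\phi})\big)\cos(j\phi)\,d\phi\Big|\le2M .
\]
Consequently $|\Lambda'(z)|\le32M$ for $|z|\le\frac34$.

We now use the reflection idea of \cite{MS}.
Fix $0<\tau\le\frac14$. On the rectangle $|x|\le\frac12$, $0\le y\le\tau$, consider the harmonic function
\[
U(x,y)=u(x+iy)-u\big(x+i(2\tau-y)\big)+64M\tau\,\frac{\cosh(\pi x/(2\tau))}{\cosh(\pi/(4\tau))}\,\sin\frac{\pi(\tau-y)}{2\tau}.
\]
It vanishes for $y=\tau$.
It is non-negative for $y=0$, because $|\E e^{zX}|\le\E e^{X\re z}$.
For $|x|=\frac12$, the difference of the first two terms is at least $-64M(\tau-y)$, and the third term is at least $64M(\tau-y)$.
By the maximum principle, $U\ge0$ on the rectangle, and so $\partial_yU(x,\tau)\le0$.
Since $\partial_yu=-\im\Lambda'$, this gives, for $|x|\le\frac14$,
\[
\im\Lambda'(x+i\tau)\ge-16\pi M\,\frac{\cosh(\pi x/(2\tau))}{\cosh(\pi/(4\tau))}\ge-32\pi Me^{-\pi/(8\tau)} .
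\]
Let $r=1/(24\Gamma)$. Since $M\le\sigma^2e^\Gamma$ and $\Gamma\ge1$, we have
$32\pi Me^{-\pi/(8r)}\le32\pi e^{-(3\pi-1)\Gamma}\sigma^2\le\sigma^2r$.
Therefore
\[
P(\phi)=\im\Lambda'(re^{i\phi})=\sum_{k\ge1}(k+1)\gamma_{k+1}r^k\sin(k\phi)
\]
satisfies $P\ge-\sigma^2r$ on $[0,\pi]$, and thus $|P|\le P+2\sigma^2r$ there.
As in the classical coefficient bound for typically real functions, we use $|\sin(k\phi)|\le k\sin\phi$ to get
\[
(k+1)|\gamma_{k+1}|r^k\le\frac{2k}\pi\int_0^\pi\big(P(\phi)+2\sigma^2r\big)\sin\phi\,d\phi=k\sigma^2r\Big(1+\frac8\pi\Big).
\]
Hence $|\gamma_j|\le4\sigma^2r^{2-j}$, which completes the bound on the cumulants.

For $|z|\le1/(500\Gamma)$, summing the series gives
\begin{equation}\label{eq:taylor}
|\Lambda(z)-\sigma^2z^2/2|\le101\,\Gamma\sigma^2|z|^3\le\sigma^2|z|^2/4 .
\end{equation}
In particular $\Lambda(z)\le\sigma^2z^2$ for real $z$ in this range. The tail bound follows from Markov's inequality with $z=\pm t/(2\sigma^2+500\Gamma t)$.
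Next, let $t_0=\sigma/(500\Gamma)$. Esseen's smoothing inequality \cite[Section XVI.3]{Feller} and \eqref{eq:taylor} give
\[
\dK(X)\le\frac1\pi\int_{-t_0}^{t_0}\frac{|e^{\Lambda(it/\sigma)}-e^{-t^2/2}|}{|t|}\,dt+\frac C{t_0}
\le\frac{101\,\Gamma}{\pi\sigma}\int_{\mathbb R}t^2e^{-t^2/4}\,dt+\frac C{t_0}\le\frac{C\Gamma}\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x=h\ell\ge1$. Then $S/\ell$ is binomial with parameters $N$ and $1-e^{-x}$, and
$b^2m/\sigma^2=\E S/(h\sigma^2)=e^x/x$.
So $\Gamma=\log(e+e^x/x)$ tends to infinity with $\ell$. Also $\Gamma\le x+1\le2x$, which means that $b\Gamma\le2\ell$.

By Chebyshev's inequality, $S$ lies within $2\sigma$ of its mean with probability at least $\frac34$.
This interval contains at most $4\sigma/\ell+1$ multiples of $\ell$.
Hence some value of $S$ has probability at least $\frac3{20}\min\{1,\ell/\sigma\}$.
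As $\Phi$ is continuous, $\dK(S)$ is at least half of this, and so at least $\frac3{80}\min\{1,b\Gamma/\sigma\}$.

Finally, $\E e^{zS}=(e^{-x}+(1-e^{-x})e^{z\ell})^N$ vanishes at $z=h(i\pi-\log(e^x-1))/x$, which tends to $-h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conj}]
For the upper bound we use the standard duplication argument.
Let $v\in I$ and $I'=I\setminus\{v\}$. Let $F$ and $H$ be indicators determined by $Y_v$ and by $(Y_u)_{u\in I'}$, respectively.
Take an independent copy of the edges and seeds, with corresponding indicators $F'$ and $H'$. Then $2\Cov(F,H)=\E[(F-F')(H-H')]$.

Let $D$ be the cluster of $v$ formed by the edges that are open in at least one copy.
Exchange, between the two copies, the states of all vertices in $D$ and of all edges that meet $D$.
This is a measure-preserving involution that does not change $D$.
If $D\cap I'=\emptyset$, it changes the sign of $F-F'$ and preserves $H-H'$, so this event contributes zero.
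If $D\cap I'\ne\emptyset$, some path of length $d(I)$ from $v$ has each of its edges open in at least one copy.
Hence $2|\Cov(F,H)|\le(2\Delta p)^{d(I)}$, and this bounds every term in the definition of $\vec\alpha(I)$.

For the lower bound, take $d+1$ layers of $r$ vertices each, and join every two vertices in consecutive layers.
Let $I=\{u,v\}$, with $u$ in the first layer and $v$ in the last.
Condition on the edges. The conditional means of $Y_u$ and $Y_v$ are increasing, so Harris' inequality gives
\[
\Cov(Y_u,Y_v)\ge\E\big[\mathbf 1\{K_u=K_v\}\,w(K_u)\,a(K_u)\big].
\]
There are $r^{d-1}$ paths of length $d$ from $u$ to $v$.
Each of them is an entire component of the open subgraph with probability at least $p^d(1-p)^{2r(d+1)}\ge r^{-d}16^{-(d+1)}$.
These events are disjoint, and on each of them $w(K_u)a(K_u)\ge q(1-q)^{d+1}$.
The claim follows, since $\vec\alpha(I)=\frac12\Cov(Y_u,Y_v)$.
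\end{proof}

\end{document}
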